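\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\AUC}{AUC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{o_{\mathbb P}}

\title{Sharp masking thresholds and worst-case AUC of isolation forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the standard isolation forest, including subsampling, the height limit and the terminal adjustment, in any fixed dimension \(d\ge2\). Each tree uses \(m\) points from a pool with a fraction \(\varepsilon\) of arbitrary contamination. For inliers with a bounded density and compact support, any point outside the support is ranked as more anomalous than almost all inliers when \(\varepsilon\) is asymptotically below \(\varepsilon_*=\log_2m/(2dm)\). This constant is sharp for densities bounded below on a convex support. Above it, contamination can hide an anomaly at any fixed distance. For these densities, when anomalies may come polylogarithmically close to the support, the worst-case area under the ROC curve is \(\min\{1,\varepsilon_*/\varepsilon\}+o(1)\). The formula holds within a factor of two for general compact supports and for Gaussian inliers. It does not depend on the pool size or the number of trees, and it decreases with the subsample size. If feature values are bounded, the height limit raises the threshold to \(m^{-1/(2\log2)+o(1)}\), whereas complete trees still fail just above order \((\log m)/m\).
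\end{abstract}

\section{Introduction}

An isolation forest is usually trained on data that contain the anomalies it is meant to find. \citet{liu2008,liu2012} identify two dangers in this. Anomalies can hide one another, which is called masking, and they can make normal points look anomalous, which is called swamping. Their remedy is to grow each tree on a small subsample. The exact theory developed since concerns complete trees in one dimension. \citet{zheng2026} give the expected depth on a fixed dataset. \citet{jain2026} show that the mean depth is \(2\log m+O(1)\) inside the support and \(\log m+O(1)\) beyond it, find the additive constants, and derive the variance across pools from the effect of one inserted observation. They list the height limit, multiple features, and the effect of forest size and pool reuse on rankings as open directions.

We ask how many inserted observations are needed to cancel the first-order gap between interior and exterior queries. In the language of robust statistics this is a masking breakdown point \citep{davies1993} in the contamination model of \citet{huber1964}. We determine it for the multivariate, height-limited algorithm. Once a node contains only inliers, a cut in a feature where the query is extreme lowers the log count of the node by one on average. A cut in an ordinary feature lowers it by one half. Detection rests on this difference. A training point far beyond the query can absorb one cut of the first kind, and is discarded in doing so. The threshold is reached when half of these cuts are absorbed.

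\begin{itemize}
\item Theorem~\ref{thm:mask} rules out swamping at first order and gives the sharp masking threshold \(s\log_2m/(2dm)\) for a query with \(s\) anomalous features.
\item Theorem~\ref{thm:bounded} gives the threshold exponent for bounded contamination and shows that the improvement is due to the height limit.
\item Theorem~\ref{thm:auc} determines the worst-case area under the ROC curve (AUC) at every contamination level, and hence the largest safe subsample size.
\end{itemize}

\section{Forest conventions and basic estimates}
\label{sec:model}

Fix \(d\ge2\). A tree is grown on a bag of \(m\) points of \(\mathbb R^d\). A node is a leaf if its points all coincide or its depth equals the height limit \(\ell\). Otherwise a coordinate is drawn uniformly from those that are nonconstant on the node, and the cut is uniform on the \emph{range} of that coordinate, the interval between its smallest and largest values in the node. The path length \(h(x)\) of a query is the depth of its leaf plus \(c(n)\), where \(n\) is the number of points in that leaf and \(c(n)=2\sum_{i=2}^n1/i\) \citep{liu2008}. Thus \(2\log n-2\le c(n)\le2\log n\), with natural logarithms. We assume
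\[
 \ell/\log m\longrightarrow\lambda\in(0,2).
\]
The default \(\ell=\lceil\log_2m\rceil\) has \(\lambda=1/\log2\).

The pool consists of \(N\ge m\) iid draws from \((1-\varepsilon)P+\varepsilon Q\), with \(0<\varepsilon\le\frac12\). Draws from \(P\) are \emph{inliers} and draws from \(Q\) are \emph{contaminants}. Each of \(J\) trees uses a uniformly chosen size-\(m\) subset of the pool. Let \(U(x)\) be their average path length, read as a conditional expectation given the pool if \(J=\infty\). The anomaly score \(2^{-U(x)/c(m)}\) decreases in \(U(x)\). Queries \(X\sim P\) and \(Y\sim Q\) are independent of each other and of the forest. All limits are as \(m\to\infty\), and \(N,J,\varepsilon,Q\) may vary arbitrarily with \(m\).

The law \(P\) is fixed and has a bounded density \(f\). We are given a set \(K\) and numbers \(R\ge1\) and \(0<\delta\le1\), all possibly depending on \(m\), such that
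\begin{equation}
 K\subseteq[-R,R]^d,\qquad mP(K^c)\to0,\qquad \log(R/\delta)=o(\log m).
 \label{eq:assume}
\end{equation}
If \(P\) has compact support, that support can serve as \(K\). For a standard Gaussian law one can use the ball of radius \(2\sqrt{\log m}\). A point \(y\) is an \emph{\(s\)-anomaly} if every point of \(K\) differs from \(y\) by at least \(\delta\) in at least \(s\) coordinates. The \(1\)-anomalies are all the points at distance at least \(\delta\) from \(K\) in the maximum norm \(\|\cdot\|\), and every point is a \(0\)-anomaly.

Boxes are axis-parallel and may be unbounded. The \emph{cell} of a node is the box of queries that reach it. Along the path of a query, node \(t\) is the node at depth \(t\), and \(w_j(t)\) is the length of its range in coordinate \(j\). A node is \emph{live} if it contains at least two inliers. Almost surely all \(d\) coordinates are nonconstant on every live node. We write whp for probability tending to one.

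\begin{lemma}
\label{lem:counts}
There is a constant \(C\) such that whp the following hold. The bag has at most \(\varepsilon m+(\varepsilon m+\ell)^{2/3}\) contaminants, its inliers lie in \(K\) and have no tied coordinates, and the number \(n(B)\) of inliers in every box \(B\) satisfies
\[
 \tfrac16mP(B)-C\ell\le n(B)\le2mP(B)+C\ell .
\]
\end{lemma}

\begin{proof}
A bag is an iid sample from the mixture. Chebyshev's inequality bounds the number of contaminants and shows that whp there are \(n\ge m/3\) inliers. They lie in \(K\) whp by \eqref{eq:assume}. Let \(P_n\) be their empirical law. The relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{boucheron2005} state that, for a class of finite VC dimension, with probability at least \(1-2/n\) every member satisfies
\[
 |P_n(B)-P(B)|\le C'\sqrt{\max\{P(B),P_n(B)\}(\log n)/n}.
\]
Apply this to boxes.
\end{proof}

Unless a statement involves the random locations of the contaminants, we condition on a bag satisfying Lemma~\ref{lem:counts}. The resulting estimates are uniform over such bags.

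\begin{lemma}
\label{lem:cuts}
Put \(L=\lceil48d\log\ell\rceil\). Uniformly in the query \(x\), whp the cuts made at live nodes on its path have the following properties, for all \(j\) and \(t\).
\begin{enumerate}
\item[(a)] Coordinate \(j\) receives \(t/d+O(\ell^{2/3})\) of the first \(t\) cuts.
\item[(b)] If node \(t+L\) is live, then \(w_j(t+L)\le w_j(t)/\ell\).
\item[(c)] A cut of node \(t\) in coordinate \(j\) is at distance at least \(w_j(t)/\ell^2\) from \(x_j\).
\end{enumerate}
\end{lemma}

\begin{proof}
Kolmogorov's inequality gives (a). With conditional probability \(1/(3d)\), a cut falls in the middle third of the range in coordinate \(j\), and then multiplies \(w_j\) by at most \(2/3\). By Chernoff's bound, \(L\) consecutive cuts include at least \(8\log\ell\) of these except with probability \(\ell^{-2}\). A union bound gives (b). Each cut violates (c) with probability at most \(2/\ell^2\).
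\end{proof}

We will often record the relative positions of selected cuts. Suppose each range is divided into finitely many intervals using only the past. Reveal the coordinate and the interval that receive the next cut, and decide from this information whether to record the relative position of the cut in that interval, measured from a specified end. The recorded \emph{fractions} \(V_1,V_2,\ldots\), continued by independent uniforms when the path ends, are iid uniform on \([0,1]\). For each such recording rule, Kolmogorov's inequality and a union bound give, whp,
\begin{equation}
 \Bigl|\sum_{i=1}^n\log(1/V_i)-n\Bigr|\le\ell^{2/3}
 \quad\text{and}\quad V_n\ge\ell^{-2}\qquad\text{for all }n\le\ell .
 \label{eq:fractions}
\end{equation}

Write \(Z\le Z'+\op(\ell)\) when \((Z-Z')_+/\ell\to0\) in probability, and similarly for lower bounds. The next lemma reduces all our questions to a single tree.

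\begin{lemma}
\label{lem:average}
Let a query \(Z\) and an event \(E\) be jointly independent of the forest, and let \(a_m\ge0\) be deterministic with \(a_m=O(\ell)\). If \(h(Z)\le a_m+\op(\ell)\) on \(E\), then \(U(Z)\le a_m+\op(\ell)\) on \(E\). The same holds for lower bounds.
\end{lemma}

\begin{proof}
Since \(0\le h\le\ell+c(m)=O(\ell)\), the hypothesis gives \(\E[\mathbf 1_E(h(Z)-a_m)_+]=o(\ell)\). All trees have the same marginal law, so Jensen's inequality gives the same bound for \(U\). Apply Markov's inequality.
\end{proof}

\section{The masking threshold}
\label{sec:mask}

Fix \(1\le s<d\) and define
\begin{equation}
 \varepsilon_*=\frac{s\ell}{2dm}.
 \label{eq:threshold}
\end{equation}
Call the first \(s\) coordinates \emph{leading} and the others \emph{trailing}. We say that \(P\) is \emph{\(s\)-regular} if \(K\) is its compact support, \(f\) is bounded away from zero on \(K\), and either \(K\) is a box or \(s=1\) and \(K\) is convex. In this case, for \(j\le s\), let \(g_j(v)\) be the largest \(j\)th coordinate of a point of \(K\) with trailing coordinates \(v\).

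\begin{theorem}
\label{thm:mask}
Under the assumptions of Section~\ref{sec:model}, the following hold for all \(N\ge m\) and \(1\le J\le\infty\).
\begin{enumerate}
\item[(a)] For all \(\varepsilon\le\frac12\) and all \(Q\), we have \(U(X)\ge2\log m-\op(\ell)\).
\item[(b)] If \(\limsup\varepsilon/\varepsilon_*<1\), then \(\Prob(U(y)<U(X))\to1\) uniformly over all \(Q\) and all \(s\)-anomalies \(y\).
\item[(c)] Let \(P\) be \(s\)-regular and let \(v_0\) be the trailing part of an interior point of \(K\). Fix any \(y\) with trailing part \(v_0\) and \(y_j>g_j(v_0)\) for \(j\le s\). If \(\liminf\varepsilon/\varepsilon_*>1\), there are laws \(Q\) for which \(\Prob(U(y)>U(X))\to1\).
\end{enumerate}
\end{theorem}

The query in (c) is an \(s\)-anomaly when \(\delta\) is small enough. Its threshold is therefore exactly \(\varepsilon_*\). This depends on the number of anomalous features and not on the distance from the query to the support.

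\subsection{An upper bound on path lengths}

Put \(R'=\ell^3R\). A cut is \emph{remote} if its position lies outside \([-R',R']\). Let \(W(x)\) be the number of remote cuts on the path of \(x\) if its leaf is live, and zero otherwise. A remote cut in coordinate \(j\) that leaves the query with the inliers discards a contaminant \(z\) with \(|z_j|>R'\). Hence \(W(x)\) is at most the number of contaminants in the bag. Let \(\nu(x)\) be the number of contaminants in the leaf of \(x\).

\begin{lemma}
\label{lem:upper}
Let \(0\le s\le d\). Uniformly over \(s\)-anomalies \(x\), whp
\begin{equation}
 h(x)\le\max\Bigl\{\ell+2\log(1+\nu(x)),\;2\log m-\frac{s\ell}{d}+2W(x)\Bigr\}+o(\ell).
 \label{eq:upper}
\end{equation}
If all bag values of coordinate \(j\) lie in \([-R',R']\), then whp \(w_j(t)\le\exp(-t/(2d)+o(\ell))\) at every live node on the path.
\end{lemma}

\begin{proof}
Let \(I_j\) be the intersection of \([-R',R']\) with the current range in coordinate \(j\). Divide it at \(x_j\) into parts \(I_j^-\) and \(I_j^+\), one of which may be empty. These intervals decrease along the path. A cut in \(I_j^\sigma\) multiplies its length by at most the fraction measured from the end nearest \(x_j\). By \eqref{eq:assume} and \eqref{eq:fractions}, just before the \(n\)th cut in that part we have \(|I_j^\sigma|\le\exp(-n+o(\ell))\). Whp no cut lands in a part shorter than \(|I_j|/\ell^2\), because each cut does so with probability at most \(2/\ell^2\). Consequently
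\begin{equation}
 |I_j|\le\exp(-n+o(\ell))\qquad\text{just before the \(n\)th cut in either given part.}
 \label{eq:side}
\end{equation}
Let \(n_j\) count the nonremote cuts in coordinate \(j\) up to a given live node. One part has received at least half of them, so \(|I_j|\le\exp(-n_j/2+o(\ell))\) there. With Lemma~\ref{lem:cuts}(a), this proves the last assertion.

If the leaf is not live, the first term in \eqref{eq:upper} bounds \(h(x)\). Otherwise the leaf has depth \(\ell\). Choose an inlier \(z\) in it. At least \(s\) coordinates satisfy \(|z_j-x_j|\ge\delta\). Take one, with \(z_j>x_j\) say. Whenever \(I_j^-\) was cut, \(I_j\) contained \([x_j,z_j]\). By \eqref{eq:side} and \eqref{eq:assume}, that part received only \(o(\ell)\) cuts. Applying \eqref{eq:side} to the other part gives \(|I_j|\le\exp(-n_j+o(\ell))\) at the leaf.

Now \(n_j\) equals \(\ell/d+O(\ell^{2/3})\) minus the number of remote cuts in coordinate \(j\). The inliers of the leaf therefore lie in a box of volume at most
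\[
 \exp\Bigl(-\frac{(d+s)\ell}{2d}+W(x)+o(\ell)\Bigr).
\]
Since \(f\) is bounded, Lemma~\ref{lem:counts} bounds their number by a constant times \(m\) times this volume, plus \(C\ell\). Use \(c(n)\le2\log n\) to obtain \eqref{eq:upper}.
\end{proof}

\subsection{Absence of swamping}

Fix \(\eta\in(0,\frac12]\) and an initial radius \(r_0>0\). Let \(r_j^+(t)\) be the minimum of \(r_0\) and the distances from \(x_j\) to those of the first \(t\) cuts that lie above \(x_j\) in coordinate \(j\). Define \(r_j^-(t)\) using the cuts below. The \emph{window} \((x_j-r_j^-,x_j+r_j^+)\) contains no earlier cut in that coordinate. A node \emph{covers} this window if its range contains \([x_j-(1-\eta)r_j^-,\,x_j+(1-\eta)r_j^+]\).

\begin{lemma}
\label{lem:window}
Uniformly in the query, whp the following holds for all \(j\) and \(t\le\ell\). If nodes \(0,\ldots,t-1\) are live and cover their windows in coordinate \(j\), then
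\[
 r_j^\pm(t)\ge\exp\Bigl(-\frac{(1+2\eta)t}{2d}-o(\ell)\Bigr).
\]
\end{lemma}

\begin{proof}
Given its side \(\sigma\), a cut is uniform between \(x_j\) and the end of the range. If its fraction from \(x_j\) is \(V\), it multiplies \(r_j^\sigma\) by at least \((1-\eta)V\ge e^{-2\eta}V\). Lemma~\ref{lem:cuts}(a) and \eqref{eq:fractions} give \(r_j^-(t)r_j^+(t)\ge\exp(-(1+2\eta)t/d-o(\ell))\). By Lemma~\ref{lem:cuts}(c), a cut on side \(\sigma\) is at distance at least \(r_j^{-\sigma}/(2\ell^2)\) from \(x_j\). Inductively, neither radius exceeds \(2\ell^2\) times the other. Take square roots.
\end{proof}

For a nonempty set \(T\) of coordinates, let \(f_T\) be the marginal density. Call \(v\in\mathbb R^T\) \emph{typical} if, for some \(f_0>0\), the proportion of a box occupied by \(\{f_T\ge f_0\}\) tends to one over closed boxes containing \(v\) whose diameter tends to zero. The strong density theorem \citep[Chapter IV]{saks1937} states that almost every point of a measurable set has this property with respect to that set. Hence \(X_T\) is almost surely typical.

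\begin{lemma}
\label{lem:lower}
Fix a typical \(v\in\mathbb R^T\) and \(\eta\in(0,\frac12]\) with \((1+2\eta)\lambda<2\). Uniformly over queries with \(x_T=v\), whp the following holds for all \(t\le\ell\). If none of the first \(t\) cuts both uses a coordinate outside \(T\) and discards an inlier, then node \(t\) exists and is live, its range contains \(x_j\) for each \(j\in T\), and its number of inliers is at least
\begin{equation}
 m\exp\Bigl(-\frac{(1+2\eta)|T|\,t}{2d}-o(\ell)\Bigr).
 \label{eq:lower}
\end{equation}
\end{lemma}

\begin{proof}
Choose \(r_0\) so that every box with vertex \(v\) and sides at most \(r_0\) has at most a proportion \(\eta/2\) of its volume outside \(\{f_T\ge f_0\}\). The coordinate hyperplanes through \(v\) divide the product of the windows over \(T\) into orthant boxes. An \emph{outer slab} is the part of an orthant box in which, for one specified coordinate, the distance from \(v\) exceeds \(1-\eta\) times the side length. Its marginal mass is at least \(f_0\eta/2\) times the volume of the orthant box.

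We show by induction that each node is live and covers its windows over \(T\). If this holds before depth \(t\), Lemma~\ref{lem:window} shows that \(m\) times the mass of each outer slab is at least an expression of the form \eqref{eq:lower}. This exceeds a fixed positive power of \(m\), so Lemma~\ref{lem:counts} gives the same form of bound for the number of inliers projecting into the slab. No cut has separated these inliers from \(x\). They make node \(t\) live and make it cover its windows.
\end{proof}

\begin{lemma}
\label{lem:inlier}
For every \(Q\), we have \(h(X)\ge2\log m-\op(\ell)\). Suppose also that the last coordinate of the contaminants is confined to a deterministic subset of \([-R',R']\) whose distance from \(X_d\) exceeds \(1/\ell\) whp. Then whp the path of \(X\) has no contaminants after \(o(\ell)\) cuts, and \(h(X)=2\log m+\op(\ell)\).
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lower} with all coordinates in \(T\). For each typical \(x\), whp \(h(x)\ge2\log m-2\eta\ell-o(\ell)\). Integrate over \(x\) by dominated convergence and let \(\eta\downarrow0\).

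Under the additional hypothesis \(w_d(0)\le2R'\). By Lemma~\ref{lem:cuts}(b), after \(O(\log R')=o(\ell)\) cuts this range has length at most \(1/\ell\). It contains \(X_d\), so the node has no contaminant. Thus \(\nu(X)=0\) and \(W(X)=o(\ell)\) whp. Lemma~\ref{lem:upper} with \(s=0\) gives the upper bound, since \(\lambda<2\).
\end{proof}

\subsection{Decoys}

Fix \(\eta\in(0,\frac1{10})\) and trailing coordinates \(v_0\). Let \(b\ge R\) and \(\kappa\asymp\ell\), and put
\[
 M=\lceil\kappa/\eta\rceil,\qquad D=1+2/\eta,\qquad b_i=\ell bD^i\quad(1\le i\le M).
\]
A \emph{decoy} at level \(i\) is the point \((b_i,\ldots,b_i,v_0)\). For large \(m\) it is an \(s\)-anomaly. The contamination has \emph{decoy budget} \(\kappa\) if each observation is a decoy with probability \(\kappa/m\), at a uniformly chosen level. This uses \(Q\)-mass \(\kappa/(\varepsilon m)\). A trailing cut discards either all the decoys of a node or none.

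\begin{lemma}
\label{lem:decoy}
Suppose the decoy budget is \(\kappa\), and the query and all other contaminants have leading coordinates in \([-b,b]\). Whp every leading cut at a live node of the path that contains a decoy lies above \(b\), and so discards only decoys. Whp the first \(\lfloor(1-3\eta)\kappa\rfloor\) such cuts do not discard all the decoys.
\end{lemma}

\begin{proof}
The number of occupied levels has mean at least \(M(1-e^{-\kappa/M})\ge(1-\eta/2)\kappa\). The occupancy indicators are negatively correlated, so its variance is at most \(\kappa\). Whp it is at least \((1-\eta)\kappa\).

Let \(i\) be the highest level in a live node. Each leading range is \([p,b_i]\) with \(p\ge-b\). A cut in it is at most \(b\) with probability at most \(2/(\ell D^i)\). A cut above \(b\) discards level \(i\), so until the first failure each \(i\) occurs at most once. Summing over \(i\) proves the first assertion. The cut also reaches level \(i-n\) with probability at most \((b_{i-n}+b)/(b_i+b)\le2D^{-n}\). The numbers of further levels discarded are thus dominated by iid variables with geometric tails and mean \(2/(D-1)=\eta\). Whp the cuts in question discard at most \((1+\eta)(1-3\eta)\kappa+o(\ell)<(1-\eta)\kappa\) levels.
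\end{proof}

A budget slightly above \(s\ell/d\) absorbs every leading cut. To use only half as much, we must follow the query along the boundary of the support after the decoys are gone. Let \(P\) be \(s\)-regular and let \(z\) be an interior point of \(K\) with trailing part \(v_0\). Choose \(\rho\) with \(z+[-2\rho,2\rho]^d\subseteq K\), put \(\Lambda=\operatorname{diam}(K)/\rho\), and let \(T\) be the set of trailing coordinates. For \(\|v-v_0\|\le\rho\),
\begin{equation}
 \begin{split}
 &\{x:-\rho\le x_j-g_j(v)\le-\Lambda\|x_T-v\|\text{ for all }j\le s\}\subseteq K,\\
 &K\subseteq\{x:x_j-g_j(v)\le\Lambda\|x_T-v\|\text{ for all }j\le s\}.
 \end{split}
 \label{eq:cones}
\end{equation}
This is immediate for a box. For convex \(K\) and \(s=1\), the first set lies in the pyramid with apex \((g_1(v),v)\) and base \(\{z_1\}\times(v+[-\rho,\rho]^{d-1})\). An outward supporting normal \(\mathbf n\) at the apex, tested against this base, satisfies \(\mathbf n_1>0\) and \(\sum_{j>1}|\mathbf n_j|\le\Lambda\mathbf n_1\). This gives the second inclusion.

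For \(\alpha\in(0,\frac14)\) set
\begin{equation}
 \eta=\frac{\alpha}{4d},\qquad t_*=\bigl\lceil(\tfrac12+\alpha)\ell\bigr\rceil,\qquad
 \kappa=(1+10\eta)\frac{st_*}{d},\qquad \xi=\exp\Bigl(-\frac{(1+3\eta)t_*}{2d}\Bigr).
 \label{eq:parameters}
\end{equation}
A \emph{target} is a random point whose trailing part \(v\) is uniform on \(v_0+[-\xi,\xi]^{d-s}\) and whose leading coordinates are \(g_j(v)+(\Lambda+1)\delta\). Targets are \(s\)-anomalies, directly for a box and by \eqref{eq:cones} in the convex case. They are needed in Section~\ref{sec:auc}, where the hidden query must itself be a draw from \(Q\).

\begin{lemma}
\label{lem:boundary}
Let \(P\) be \(s\)-regular, use the decoy budget in \eqref{eq:parameters}, and take \(b\) large enough for Lemma~\ref{lem:decoy}. There is a constant \(C_d\), depending only on \(d\), such that whp
\[
 h(y)\ge2\log m+\frac{\alpha\ell}{2d}-o(\ell)
\]
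in each of the following cases.
\begin{enumerate}
\item[(i)] The query \(y\) is as in Theorem~\ref{thm:mask}(c), and all contaminants are decoys.
\item[(ii)] The query \(y\) and the contaminants other than decoys are independent targets, \(\varepsilon m=O(\ell)\), and \(\delta\le\ell^{-C_d}\).
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(g_j=g_j(y_T)\). Use trailing windows with initial radius \(\rho/(2\Lambda)\). A cut in a leading coordinate \(j\) is \emph{low} if it lies below \(y_j\). Let \(r_j(t)\) be the minimum of \(\rho\) and the values \(g_j-u\) over the low cuts \(u\) in coordinate \(j\) among the first \(t\) cuts. Call a node \emph{good} if it is live, covers its trailing windows, and for each \(j\le s\) has \(r_j>0\) and contains a point with \(j\)th coordinate at most \(g_j-(1-\eta)r_j\). We prove by induction that whp all nodes through depth \(\ell\) are good. Each probabilistic estimate below is a single event concerning the path stopped at its first node that is not good.

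Suppose the nodes before depth \(t\) are good. Lemmas~\ref{lem:upper} and \ref{lem:window} give, for \(j\in T\) and \(t'\le t\),
\begin{equation}
 r_j^\pm(t')\ge e^{-(1+2\eta)t'/(2d)-o(\ell)},\qquad
 \max\{r_j^\pm(t'),w_j(t')\}\le e^{-t'/(2d)+o(\ell)}.
 \label{eq:trailing}
\end{equation}
For the upper bound we used \(r_j^\pm(t')\le2w_j(t'-1)\) and \(w_j(t')\le w_j(t'-1)\) when \(t'\ge1\).

We first determine when the contaminants leave the path. Let \(t^*=\lceil(1+4\eta)t_*\rceil\). Since \((1-3\eta)(1+10\eta)>1+4\eta\), Lemmas~\ref{lem:cuts}(a) and \ref{lem:decoy} show that leading cuts cannot exhaust the decoys by depth \(t^*\). Through depth \(t_*\), the trailing radii exceed \(\xi\), so no trailing cut discards the decoys either. A node containing decoys receives no low cut. In particular, none of the first \(t_*\) cuts is low.

In case (ii), whp each trailing coordinate of \(y\) differs by at least \(\xi/\ell^2\) from that of \(v_0\) and from those of the \(O(\ell)\) targets in the bag. A good node with a trailing range shorter than \(\xi/\ell^2\) therefore has no contaminants. By \eqref{eq:trailing}, this applies from depth \(t^*\) onward. So if a good node contains targets but no decoys, the decoys were discarded by a trailing cut. That cut, in coordinate \(j\) say, was within \(\xi\) of \(y_j\). Lemma~\ref{lem:cuts}(c) gives \(w_j\le\ell^2\xi\) at that time, and Lemma~\ref{lem:cuts}(b) gives \(w_j<\xi/\ell^2\) after \(5L\) more cuts. Targets can thus be present for at most the first \(5L\) low cuts.

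Next consider a low cut in coordinate \(j\) at a good node of depth \(t'\ge t_*\). It is uniform on an interval \([p,q]\) with \(p\le g_j-(1-\eta)r_j\) and \(q\le g_j+\beta\). By \eqref{eq:cones} and \eqref{eq:trailing} we may take
\[
 \beta=e^{-t'/(2d)+o(\ell)}+(\Lambda+1)\delta\,\mathbf 1\{\text{the node contains a target}\}.
\]
Writing the cut as \(u=q-V(q-p)\) gives \(g_j-u\ge(1-\eta)Vr_j-\beta\). If \(\beta\le r_j/\ell^3\), then \(V\ge\ell^{-2}\) shows that, for large \(m\), the cut multiplies \(r_j\) by at least \(e^{-2\eta}V\). As long as this condition has held at the earlier low cuts, \eqref{eq:fractions} and Lemma~\ref{lem:cuts}(a) give
\begin{equation}
 r_j(t')\ge e^{-(1+2\eta)(t'-t_*)/d-o(\ell)}
 \ge e^{-t'/(2d)+\alpha\ell/(2d)-o(\ell)},\qquad t_*\le t'\le t.
 \label{eq:leading}
\end{equation}
The second inequality uses \(t'-t_*\le t'/2-\alpha\ell\). Hence the first term of \(\beta\) is at most \(r_j/(2\ell^3)\). During the first \(5L\) low cuts, the law of large numbers gives \(r_j\ge\rho e^{-10L}\) whp. The second term of \(\beta\) is then also at most \(r_j/(2\ell^3)\) if \(C_d=480d+4\). The condition therefore holds at the next low cut, and \eqref{eq:leading} holds through depth \(t\).

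Finally, take the product of the intervals \((g_j-r_j,\,g_j-(1-\eta)r_j)\), \(j\le s\), with any outer slab of the trailing windows at depth \(t\). This box lies in the cell of node \(t\). It lies in \(K\) by \eqref{eq:cones}, because \((1-\eta)r_j\) is at least \(\Lambda\) times each trailing radius. For \(t\le t_*\) this follows from the initial radii, and afterward from \eqref{eq:trailing} and \eqref{eq:leading}. Its volume is at least
\[
 \exp\Bigl(-\frac{s(1-\alpha)\ell}{2d}-\frac{(1+2\eta)(d-s)\ell}{2d}-o(\ell)\Bigr)
 \ge\exp\Bigl(-\frac\ell2+\frac{\alpha\ell}{4d}-o(\ell)\Bigr).
\]
Since \(f\) is bounded below and \(\lambda<2\), Lemma~\ref{lem:counts} puts at least \(m\exp(-\ell/2+\alpha\ell/(4d)-o(\ell))\) inliers in each such box. Node \(t\) is therefore good. At \(t=\ell\), this count and \(c(n)\ge2\log n-2\) give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
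Lemmas~\ref{lem:inlier} and \ref{lem:average} give (a). In (b), both \(W(y)\) and \(\nu(y)\) are at most \(\varepsilon m+o(\ell)\) whp. Lemma~\ref{lem:upper} gives
\[
 h(y)\le\max\{\ell,\;2\log m-2m(\varepsilon_*-\varepsilon)\}+o(\ell),
\]
which is below \(2\log m\) by a positive multiple of \(\ell\). Apply Lemma~\ref{lem:average} and compare with (a). The sequences \(Q\) and \(y\) were arbitrary, so the convergence is uniform.

For (c), choose \(\alpha\) so small that the budget in \eqref{eq:parameters} satisfies \(\kappa\le\varepsilon m\) for large \(m\). Give mass \(\kappa/(\varepsilon m)\) of \(Q\) to decoys and distribute the rest according to \(P\). The pool then has the same law as one with contamination level \(\kappa/m\) and only decoys. Lemma~\ref{lem:boundary}(i), the second part of Lemma~\ref{lem:inlier}, and Lemma~\ref{lem:average} give the reversed ranking.
\end{proof}

\subsection{Comparison with earlier work and the role of the height limit}

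The rates \(1/2\) and \(1\) in Lemma~\ref{lem:upper} are pathwise counterparts of the interior and endpoint depths in \citet{zheng2026} and \citet{jain2026}. Reading depth from a product of split fractions is standard for split trees \citep{devroye1998}. Here the ranges also depend on arbitrary contaminants, and Lemmas~\ref{lem:upper} and \ref{lem:lower} hold for every placement of them.

The closest result on masking is the case study of clustered anomalies in \citet{zheng2026}. It gives separation conditions for a fixed one-dimensional dataset with controlled spacings, using complete trees and no subsampling. \citet{gopalan2019} show experimentally that masking by repeated points depends strongly on the subsample size. Benefits of subsampling have been analyzed for neighbor-based detectors \citep{zimek2013,ting2017}. We know of no earlier contamination threshold for the multivariate isolation forest.

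Our decoys have magnitudes polynomial in \(m\). The next result shows that subpolynomial magnitudes do not suffice, since \(R\) may be enlarged subject to \eqref{eq:assume}. It also separates the standard algorithm from the complete trees of the earlier theory.

\begin{theorem}[Bounded contamination]
\label{thm:bounded}
Restrict \(Q\) to laws supported on \([-3R,3R]^d\), and fix \(\eta>0\).
\begin{enumerate}
\item[(a)] If \(\varepsilon\le m^{-\lambda/2-\eta}\), then \(\Prob(U(y)<U(X))\to1\) uniformly over these \(Q\) and all \(1\)-anomalies \(y\).
\item[(b)] If \(\varepsilon\ge m^{-\lambda/2+\eta}\), there are such laws \(Q\), supported on \(d\)-anomalies, with \(\Prob(U(Y)>U(X))\to1\).
\item[(c)] Suppose \(K\) is the compact support of \(P\), \(R\) is fixed, and the height limit is removed. Then the conclusion of (b) holds whenever \(\varepsilon m/\log m\to\infty\).
\end{enumerate}
\end{theorem}

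\begin{proof}
In (a) there are no remote cuts. Lemmas~\ref{lem:counts} and \ref{lem:upper} give
\[
 h(y)\le\max\{\lambda,\,2-2\eta,\,2-\lambda/d\}\log m+o(\ell)
\]
whp. Conclude by Lemma~\ref{lem:average} and Theorem~\ref{thm:mask}(a).

For (b) and (c), let \(y=(R+1)\mathbf 1\). Give \(y\) mass \(1-p\), and spread mass \(p\) evenly over the levels \(y+2^{-i}\mathbf 1\), \(1\le i\le M\). We will choose \(M\to\infty\) and \(p\to0\) with \(p\varepsilon m/M\to\infty\). Whp the bag then contains at least \(\varepsilon m/2\) copies of \(y\) and \((1-o(1))M\) of the levels. On the path of \(y\), a cut below \(R+1\) discards none of these points. A cut above \(R+1\), with fraction \(V\) measured from \(R+1\), discards at most \(1+\log_2(1/V)\) levels. This bound has mean less than three. Whp the path thus continues to depth \(\lfloor M/3\rfloor\) unless the height limit stops it.

In (b), take \(M=3\ell\) and \(p=1/\ell\). Whp
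\[
 h(y)\ge\ell+2\log(\varepsilon m/2)-2\ge(2+2\eta-o(1))\log m .
\]
Lemma~\ref{lem:inlier} gives \(h(X)=2\log m+\op(\ell)\). Since \(Y=y\) whp, Lemma~\ref{lem:average} proves (b).

In (c), let \(M/\log m\to\infty\) slowly. The argument of Lemma~\ref{lem:average}, applied to \(\min\{h(y)/M,1/4\}\), gives \(U(y)/\log m\to\infty\) in probability. It remains to show that \(\E h(X)=O(\log m)\). Let \(\gamma\) be the minimum of one and the gaps between first coordinates of inliers. Their marginal density is bounded, so \(\Prob(\gamma<u)=O(m^2u)\) and \(\E\log(1/\gamma)=O(\log m)\). A live node has \(w_1\ge\gamma\), and its cut multiplies \(w_1\) by at most \(2/3\) with probability at least \(1/(3d)\). The expected number of cuts at live nodes is therefore \(O(\log m)\). The first node that is not live has at most \(M+2\) distinct points. It adds at most \(M+1\) cuts, and none unless it contains a contaminant. Lemma~\ref{lem:inlier}, applied to the first \(\lceil\log_2m\rceil\) levels of the tree, shows that this last event has probability tending to zero uniformly in \(M\) and \(p\). Its contribution is \(O(\log m)\) if \(M/\log m\) grows slowly enough. The terminal adjustment is at most \(2\log m\).
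\end{proof}

Clipping all features to \([-R-1,R+1]\) leaves \(K\) unchanged and maps \(s\)-anomalies to \(s\)-anomalies. When a bound \(R\) is known, clipping therefore raises the tolerated contamination of the default algorithm from order \((\log m)/m\) to about \(m^{-0.721}\).

\section{Worst-case AUC}
\label{sec:auc}

We now require the contaminants to be the anomalies that the forest is asked to find. Define
\[
 \AUC(Q)=\Prob\bigl(U(Y)<U(X)\bigr)+\tfrac12\Prob\bigl(U(Y)=U(X)\bigr),
\]
and let \(\AUC_s\) be its infimum over all laws \(Q\) supported on \(s\)-anomalies.

\subsection{The formula and the subsample size}

\begin{theorem}
\label{thm:auc}
Let \(1\le s<d\). Under the assumptions of Section~\ref{sec:model}, uniformly in \(0<\varepsilon\le\frac12\), \(N\ge m\) and \(1\le J\le\infty\),
\begin{equation}
 \min\{1,\varepsilon_*/\varepsilon\}-o(1)\le\AUC_s\le\min\{1,2\varepsilon_*/\varepsilon\}+o(1).
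 \label{eq:aucbounds}
\end{equation}
If \(P\) is \(s\)-regular and \(\delta\le\ell^{-C_d}\), then
\begin{equation}
 \AUC_s=\min\Bigl\{1,\frac{s\ell}{2d\varepsilon m}\Bigr\}+o(1).
 \label{eq:auc}
\end{equation}
\end{theorem}

At any fixed contamination level, the worst-case AUC tends to zero as the subsample grows. Now let \(\varepsilon\to0\) and \(m\to\infty\), with the default height limit, and put
\[
 m_*=\frac{s\log_2(1/\varepsilon)}{2d\varepsilon}.
\]
The worst-case AUC tends to one if \(\limsup m/m_*\le1\). Under the conditions for \eqref{eq:auc}, this is also necessary. The failure above \(m_*\) comes from the algorithm and not from the difficulty of the problem. For compact support, fixed \(\delta\) and \(\varepsilon\to0\), the distance to the \(\lceil2\varepsilon N+\sqrt N\rceil\)th nearest pool point is whp at least \(\delta\) at \(Y\), and it tends to zero in probability at \(X\).

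The lower bound in \eqref{eq:aucbounds} says that anomalies of total population mass about \(\min\{\varepsilon,\varepsilon_*\}\) are always detected. Counting discarded contaminants in one tree does not prove this. Different trees might discard different points, and a held-out anomaly need not be separated from the inliers at all. We construct one set of anomalies, depending on \(Q\) but not on the bag, that is detected in almost every tree.

\subsection{A common order of removal}

Put \(k=\varepsilon m\), and assume \(k\asymp\ell\) in this subsection and the next. Attach an independent uniform mark to every draw from \(Q\). The marks break ties, so that we can take subsets of any prescribed mass. We keep the notation \(Q\) for the marked law.

The following construction is a discrete version of the simultaneous eating procedure of \citet{bogomolnaia2001}, with coordinates as the agents. In each round \(i=1,\ldots,\ell\), consider \(j=1,\ldots,d\) in turn. Among the unassigned points with \(|y_j|>R'\), assign to \(A_{i,j}\) those with the largest \(|y_j|\), up to total mass \(1/(dk)\). If no more than this mass is available, assign all of them and call coordinate \(j\) \emph{exhausted}. Let \(\tau(y)\) be the round in which \(y\) is assigned, or \(\ell+1\) if it never is.

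There are cutoffs \(\theta_j(1)\ge\cdots\ge\theta_j(\ell)\ge R'\) such that \(|y_j|\ge\theta_j(i)\) on \(A_{i,j}\), and \(\tau(y)\le i\) whenever \(|y_j|>\theta_j(i)\). With \(G_j(r)=\#\{i:\theta_j(i)\ge r\}\), it follows that
\begin{equation}
 |y_j|\ge r\ \Longrightarrow\ \tau(y)\le G_j(r)+1,\qquad
 y\in A_{i,j},\ |y_j|<r\ \Longrightarrow\ i>G_j(r).
 \label{eq:order}
\end{equation}

\begin{lemma}
\label{lem:order}
Fix \(\eta>0\) and put \(\Delta=\lceil\eta\ell\rceil\). Uniformly in \(Q\), the query, and deterministic \(t\le\ell-\Delta\), on the event that node \(t+\Delta\) is live it contains \(\op(\ell)\) contaminants with \(\tau\le t\).
\end{lemma}

\begin{proof}
Each \(A_{i,j}\) contains at most \(1/d\) contaminants of the bag in expectation. By Bernstein's inequality and a union bound, whp
\begin{equation}
 \#\Bigl\{\text{contaminants in }\bigcup_{a<i\le a'}A_{i,j}\Bigr\}\le\frac{a'-a}{d}+\ell^{2/3}
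 \qquad\text{for all }j\text{ and }0\le a<a'\le\ell .
 \label{eq:discrepancy}
\end{equation}
Condition on a bag satisfying this and Lemma~\ref{lem:counts}. If node \(t\) is live, let
\[
 \Phi_t=\sum_y\bigl(t-\tau(y)\bigr)_+,
\]
where the sum runs over its contaminants. Otherwise put \(\Phi_t=0\). We show that \(\max_t\E\Phi_t=o(\ell^2)\).

At a live node of depth \(t<\ell\), let \(\mu_j\) be the largest absolute value of coordinate \(j\). Call \(j\) active if \(\mu_j>R'\). Replacing \(t\) by \(t+1\) increases the sum by the number of contaminants present with \(\tau\le t\). Each of these belongs to some \(A_{i,j}\) with \(j\) active and, by \eqref{eq:order}, \(G_j(2\mu_j)<i\le t\). By \eqref{eq:discrepancy}, the increase is at most
\[
 \frac1d\sum_{j\text{ active}}\bigl(t-G_j(2\mu_j)\bigr)_++d\ell^{2/3}.
\]

An active coordinate \(j\) is selected with probability \(1/d\). Its range contains an inlier, so \(\mu_j/2\le w_j\le2\mu_j\). Except with conditional probability \(4/\ell^2\), the cut has absolute value at least \(\mu_j/\ell^2>R\). All inliers then lie on one side, and the other side contains a contaminant with \(|y_j|\ge\mu_j/\ell^2\). Either that contaminant is discarded or the next node is not live. In both cases its term is removed from the sum. By \eqref{eq:order}, this term is \((t+1-\tau(y))_+\ge(t-G_j(\mu_j/\ell^2))_+\). Therefore
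\begin{equation}
 \E[\Phi_{t+1}-\Phi_t\mid\text{past}]
 \le d\ell^{2/3}+\frac4\ell+\frac1d\sum_{j\text{ active}}\bigl[G_j(\mu_j/\ell^2)-G_j(2\mu_j)\bigr].
 \label{eq:drift}
\end{equation}

The bracket counts the rounds \(i\) with \(\mu_j/\ell^2\le\theta_j(i)<2\mu_j\). For fixed \(i\) and \(j\), this condition forces \(\theta_j(i)/4<w_j\le2\ell^2\theta_j(i)\). On the event in Lemma~\ref{lem:cuts}(b), it holds at no more than \(3L\) live nodes. Off that event it holds at no more than \(\ell\). The expected sum of all brackets along the path is thus at most \(d\ell(3L+o(\ell))=o(\ell^2)\). Summing \eqref{eq:drift} from \(\Phi_0=0\) proves the claim about \(\E\Phi_t\). Each contaminant counted in the lemma contributes at least \(\Delta\) to \(\Phi_{t+\Delta}\), so Markov's inequality finishes the proof.
\end{proof}

\subsection{Anomalies that cannot be hidden}

\begin{lemma}
\label{lem:exposed}
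Let \(\kappa\asymp\ell\). For every \(Q\) there is a deterministic set \(A\) of marked points such that \(Q(A)\ge\min\{1,\kappa/k\}\) and
\[
 W(Y)\le\kappa+\op(\ell)\qquad\text{on }\{Y\in A\}.
\]
\end{lemma}

\begin{proof}
Fix \(\eta>0\) and put \(\Delta=\lceil\eta\ell\rceil\). By the definition of \(W\), we may work on the event that the leaf of \(Y\) is live. Let \(\bar t_j\) be the round in which coordinate \(j\) is first exhausted, or \(\ell\) if there is none. In every earlier round it takes mass \(1/(dk)\), so
\[
 kQ(\tau\le t)\ge\frac1d\sum_{j=1}^d\min\{t,\bar t_j\}-1\qquad(t\le\ell).
\]
If \(\bar t_j+\Delta<\ell\), every point with \(|y_j|>R'\) has \(\tau\le\bar t_j\). By Lemma~\ref{lem:order}, only \(\op(\ell)\) of them remain at depth \(\bar t_j+\Delta\), and each later remote cut in coordinate \(j\) discards one. Bound the earlier remote cuts by all the cuts in that coordinate, using Lemma~\ref{lem:cuts}(a), and sum over \(j\). For deterministic \(t\le\ell\), this gives
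\begin{equation}
 \#\{\text{remote cuts among the first }\min\{t+\Delta,\ell\}\}\le kQ(\tau\le t)+\Delta+\op(\ell).
 \label{eq:early}
\end{equation}

If \(kQ(\tau\le\ell)<\kappa\), take \(A\) to be the whole space and use \eqref{eq:early} with \(t=\ell\). Otherwise let \(t_0\) be the first round with \(kQ(\tau\le t_0)\ge\kappa\), and take \(A=\{\tau\le t_0\}\). Neither choice depends on \(\eta\). In the second case \(kQ(A)\le\kappa+1\), so \eqref{eq:early} bounds the number of remote cuts before depth \(t_1=t_0+\Delta\) by \(\kappa+\Delta+\op(\ell)\). If \(t_1\ge\ell\), there are no others.

Suppose \(t_1<\ell\). Call a node at that depth \emph{heavy} if it contains more than \(\Delta\) contaminants. If the node of \(Y\) is not heavy, at most \(\Delta\) further remote cuts occur. We claim that
\begin{equation}
 \Prob(Y\in A,\text{ and its node at depth }t_1\text{ is live and heavy})\longrightarrow0 .
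 \label{eq:heavy}
\end{equation}
The sets \(A\cap B\), with \(B\) a box, have VC dimension bounded in terms of \(d\). The inequality quoted in Lemma~\ref{lem:counts} therefore shows that the number of contaminants in \(A\cap B\) is \(kQ(A\cap B)+\op(\ell)\), simultaneously for all \(B\). Let \(B_Y\) be the cell of \(Y\) at depth \(t_1\). By Lemma~\ref{lem:order}, for each fixed \(\zeta>0\) the probability that this node is live and \(Q(A\cap B_Y)>\zeta\) tends to zero. On the other hand, the expected number of heavy nodes in the whole tree is at most \(k/\Delta\). Since \(Y\) is independent of the tree, the probability that it falls in \(A\cap B\) for some heavy cell with \(Q(A\cap B)\le\zeta\) is at most \(\zeta k/\Delta\). As \(k/\Delta\) is bounded, letting \(\zeta\downarrow0\) proves \eqref{eq:heavy}.

In all cases \(W(Y)\le\kappa+2\Delta+\op(\ell)\) on \(\{Y\in A\}\), and \(\eta\) was arbitrary.
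\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auc}]
It suffices to treat arbitrary sequences of parameters, and we may pass to a subsequence on which \(k/\ell\) converges in \([0,\infty]\). For the lower bound, take any sequence of laws \(Q\) on \(s\)-anomalies. If \(k/\ell\to\infty\), there is nothing to prove. If \(k/\ell\to0\), use Theorem~\ref{thm:mask}(b). Otherwise fix \(\alpha\in(0,1)\) and apply Lemma~\ref{lem:exposed} with \(\kappa=(1-\alpha)s\ell/(2d)\). Since \(\nu(Y)=O(\ell)\) whp, Lemma~\ref{lem:upper} gives
\[
 h(Y)\le\max\{\ell,\;2\log m-\alpha s\ell/d\}+\op(\ell)\qquad\text{on }\{Y\in A\}.
\]
The pair consisting of \(Y\) and its mark is independent of the forest, so Lemma~\ref{lem:average} transfers this bound to \(U(Y)\). By Theorem~\ref{thm:mask}(a),
\[
 \AUC(Q)\ge Q(A)-o(1)\ge\min\{1,(1-\alpha)\varepsilon_*/\varepsilon\}-o(1).
\]
Let \(\alpha\downarrow0\).

For the upper bound in \eqref{eq:aucbounds}, let \(T\) be the set of trailing coordinates and choose a typical \(v_0\in\mathbb R^T\). Put \(b=R+1\) and \(y=(b,\ldots,b,v_0)\), which is an \(s\)-anomaly. Fix a small \(\eta>0\) and set \(\kappa=(1+5\eta)s\ell/d\). We show that \(\AUC_s\le\kappa/k+o(1)\), for which we may assume \(\kappa\le k\). Let \(Q\) have decoy budget \(\kappa\), with its remaining mass at \(y\). Because \((1-3\eta)(1+5\eta)>1\), Lemmas~\ref{lem:cuts}(a) and \ref{lem:decoy} show that whp no leading cut at a live node on the path of \(y\) discards an inlier. Lemma~\ref{lem:lower} then keeps the path live through depth \(\ell\). For \(\eta\le1/(4d)\), it gives
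\[
 h(y)\ge\ell+2\log m-\frac{(1+2\eta)(d-s)\ell}{d}-o(\ell)\ge2\log m+\frac{\ell}{2d}-o(\ell)
\]
whp. All contaminants have the same fixed last coordinate, so \(h(X)=2\log m+\op(\ell)\) by Lemma~\ref{lem:inlier}. Lemma~\ref{lem:average} gives \(U(y)>U(X)\) whp. Only the decoys can then contribute to the AUC, and their mass is \(\kappa/k\). Let \(\eta\downarrow0\).

It remains to prove the upper bound in \eqref{eq:auc}. It follows from \eqref{eq:aucbounds} if \(k/\ell\to\infty\). Otherwise use the budget \(\kappa\) in \eqref{eq:parameters}, again assuming \(\kappa\le k\), and give the remaining mass of \(Q\) to targets. The last coordinate of every contaminant is within \(\xi\to0\) of a fixed value, so Lemma~\ref{lem:inlier} applies. Together with Lemmas~\ref{lem:boundary}(ii) and \ref{lem:average}, it gives \(\AUC(Q)\le\kappa/k+o(1)\). Since \(\kappa=(1+O(\alpha))m\varepsilon_*\), letting \(\alpha\downarrow0\) completes the proof.
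\end{proof}

\section{Discussion and limitations}

The results give a quantitative form to the original argument for subsampling. The relevant quantity is the expected number \(\varepsilon m\) of contaminants per tree, compared with half the number of cuts spent on anomalous features. Enlarging the pool or adding trees does not move this threshold. The height limit, introduced to save computation, also matters statistically when the features are bounded.

All statements concern held-out queries in fixed dimension. The path-length errors are \(o(\log m)\), so the constants should not be read as numerical predictions at \(m=256\). The extremal laws depend on \(m\) and place decoys close to the hidden query in its ordinary features. Incidental contamination may be much less harmful. The equality \eqref{eq:auc} is proved only for regular supports and a polylogarithmically small margin, and otherwise the factor of two in \eqref{eq:aucbounds} remains. Determining the constant for Gaussian inliers, and the threshold for anomalies that differ from the inliers only by a bounded density ratio, are open problems.

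\end{document}
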